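# Le Cam Equivalence through Adaptive Features: Thresholds for Gaussian Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature learning is easier to analyze in the Gaussian sequence model than with samples, and Le Cam equivalence is the usual reason for trusting this substitution. The available theorems, however, need either smoothness above half the input dimension or a structure whose coordinates are known. We determine when equivalence holds for single- and multi-index models, whose relevant directions are unknown. Following the adaptive feature program of Li and Lin, we learn the features from the data and control them by a multiscale version of the feature error measure. For a $\beta$-smooth link in fixed dimension $d$, the threshold is $\beta=d/(d+1)$ with one index and $\beta=p/2$ with $p\ge2$ indices. When $d$ grows with the sample size $n$, the critical dimension is $n^{1-1/\min(\beta,2)}$. This order is exact for $\beta\ge2$ and correct up to a logarithm for $\beta<2$. Under the tensor PCA conjecture, the equivalence cannot in general be realized in polynomial time.

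## 1 Introduction

The Gaussian sequence model replaces a random sample by independently perturbed coefficients of the target function. It removes the design from the problem, which often makes risks and training dynamics explicit. The strongest justification for this step is asymptotic equivalence in the sense of Le Cam: each kind of data can be converted into the other without knowing the target.

Brown and Low (1996) proved such an equivalence for univariate regression, and Brown, Cai, Low and Zhang (2002) treated random designs. Reiß (2008) extended it to $d$ variables for smoothness above $d/2$, and Kroll (2025) did the same on spheres. For full smoothness classes, a restriction of this kind is unavoidable (Brown and Zhang, 1998). Known structure can relax it: Jirak, Meister and Rohde (2026) prove equivalence for additive regression with a moderately growing number of components.

The theory of feature learning concerns *unknown* structure. Its standard examples are the index models $f(x)=g(W^\top x)$ with Gaussian inputs (Ben Arous, Gheissari and Jagannath, 2021; Bietti, Bruna and Pillaud-Vivien, 2023). Li and Lin (2025) study their training dynamics in the sequence model and cite Le Cam equivalence as motivation, but they do not examine whether it holds for these classes. To our knowledge that question has remained open. Results on index models in white noise and in regression are still proved separately (Lepski and Serdyukova, 2014; Serdyukova, 2026).

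We therefore ask: for which smoothness and which dimension is an index model, observed through samples, equivalent to its sequence model?

### 1.1 Regression and the Sequence Model

Let $\mu$ be a known distribution on a standard Borel space, and let $f\in L^2(\mu)$. The two experiments are

$$
\begin{aligned}
\mathsf R_n:&\quad Y_i=f(X_i)+\varepsilon_i,\qquad X_i\sim\mu,\quad i=1,\dots,n,\\
\mathsf S_n:&\quad \zeta_l=\langle f,\varphi_l\rangle+n^{-1/2}\xi_l,\qquad l\ge1.
\end{aligned}
$$

The inputs and noises are independent, the noises are $N(0,1)$, and $(\varphi_l)$ is an orthonormal basis. Different bases give equivalent experiments. For Gaussian $\mu$ one may take the Hermite polynomials.

Consider a pair of Markov kernels, one in each direction. Its *error at $f$* is the larger of the two total variation distances between a converted observation and a true one. The Le Cam distance $\Delta_n(\mathcal F)$ is the infimum, over such pairs, of the largest error on $\mathcal F$. For any prior on $\mathcal F$ and any reward in $[0,1]$, the optimal expected rewards in the two experiments differ by at most $\Delta_n(\mathcal F)$.

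### 1.2 Adaptive Features and the Transfer Error

Li and Lin let the feature map depend on the data and assess it by their *feature error measure*. At noise level $1/n$, keeping $m$ features costs a variance term $m/n$ plus the squared norm of the part of $f$ that is left out. We use the same two ingredients to measure the cost of converting one experiment into the other.

A *feature system* $\Phi$ consists of a center $f_0\in L^2(\mu)$ and finite-dimensional spaces $V_1\subseteq\dots\subseteq V_J\subset L^2(\mu)$. Let $\Pi_j$ be the orthogonal projection onto $V_j$. The *leverage* of $V_j$ is $K_j(x)=\sum_\varphi\varphi(x)^2$, summed over an orthonormal basis of $V_j$. For a function $h$, write $h_0=h$ and $h_j=h-\Pi_jh$.

**Definition 1.1.** The transfer error of $\Phi$ at $f$ is

$$
\mathcal T_n(\Phi,f)=\inf_{h\in L^2(\mu)}\Big\{\sqrt n\,\|f-f_0-h\|+\sqrt n\,\|h_J\|+\sum_{j=1}^J\big(\|K_j^{1/2}h_{j-1}\|+\|K_j^{1/2}h_j\|\big)\Big\}.
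$$

To interpret it, take $h=f-f_0$ and suppose $K_j\lesssim\dim V_j$. Write $\mathcal E_{\mathrm V}(j)=\dim V_j/n$ and $\mathcal E_{\mathrm B}(j)=\|h_j\|^2$. Then

$$
\mathcal T_n\lesssim\sqrt{n\,\mathcal E_{\mathrm B}(J)}+\sum_{j=1}^J\sqrt{n\,\mathcal E_{\mathrm V}(j)\,\mathcal E_{\mathrm B}(j-1)}.
$$

Estimation needs the *sum* of the variance and bias terms to be small at one truncation level. Our conversion needs their *product* to be much smaller than $1/n$ at every level.

### 1.3 Goal of the Paper

We first show that a small transfer error for learned features implies Le Cam equivalence, for any function class (Theorem 2.1). We then locate the thresholds for index models in fixed dimension (Theorem 2.2) and in growing dimension (Theorem 2.4). Finally, we show that statistical equivalence can coexist with a computational separation (Corollary 3.1).

### 1.4 Notation

We write $\|\cdot\|$ for the $L^2$ norm, also for vector-valued functions, and $|\cdot|$ for the Euclidean norm. The standard Gaussian measure on $\mathbb R^d$ is $\gamma_d$, and $H_k$ is the normalized Hermite polynomial of degree $k$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, on the target, or on $d$ when $d$ grows. The $C^\beta$ norm controls the derivatives of order less than $\beta$ and the Hölder seminorm of the highest ones. For integer $\beta$, this is a Lipschitz seminorm.

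## 2 Equivalence via Adaptive Features

### 2.1 General Function Classes

**Theorem 2.1.** Let $\Phi^{\mathsf R}$ and $\Phi^{\mathsf S}$ be feature systems computed measurably from $\mathsf R_{\lfloor n/2\rfloor}$ and $\mathsf S_{\lfloor n/2\rfloor}$, respectively. For every $\mathcal F\subset L^2(\mu)$,

$$
\Delta_n(\mathcal F)\le8\sup_{f\in\mathcal F}\Big\{\mathbb E_f\big[1\wedge\mathcal T_n(\Phi^{\mathsf R},f)\big]+\mathbb E_f\big[1\wedge\mathcal T_n(\Phi^{\mathsf S},f)\big]\Big\}.
$$

The proof is in Appendix A. The spaces only have to approximate the target that generated the data. They may approximate the rest of $\mathcal F$ poorly.

### 2.2 Gaussian Index Models

Let $\mu=\gamma_d$ and

$$
f(x)=g(W^\top x),\qquad W\in\mathbb R^{d\times p},\quad W^\top W=I_p,\quad d>p.
$$

Both $W$ and $g$ are unknown. Fix integers $p\ge1$ and $q\ge2$, and constants $\beta>0$, $L\ge p+1$ and $c_0\in(0,1/2]$.

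**Assumption 1.** The link is $g=P+u$. Here $P$ is a polynomial of degree at most $q$ with $\|P\|\le L$, and $u$ is supported in the unit ball with $\|u\|_{C^\beta}\le L$.

This includes polynomial links. It confines the nonparametric part to a region where the density of the index is bounded below.

**Assumption 2.** For $Z\sim\gamma_p$ and every unit vector $a\in\mathbb R^p$,

$$
\mathbb E\operatorname{Var}\big(g(Z)\mid Z-\langle a,Z\rangle a\big)\ge c_0 .
$$

Thus every index direction matters. For $p=1$ the condition is just $\operatorname{Var}f(X)\ge c_0$. We denote the class satisfying both assumptions by $\mathcal F_{d,\beta}$.

#### 2.2.1 Fixed Dimension

**Theorem 2.2.** Fix $d>p$ and let

$$
\beta_*=\begin{cases}d/(d+1),&p=1,\\ p/2,&p\ge2.\end{cases}
$$

If $\beta>\beta_*$, then $\Delta_n(\mathcal F_{d,\beta})\to0$. If $\beta<\beta_*$, then $\liminf_n\Delta_n(\mathcal F_{d,\beta})\ge1/2$.

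The improvement over $d/2$ depends on the directions being learnable.

**Proposition 2.3.** Fix $d>p$, and let $\mathcal F^0_{d,\beta}$ be the class defined by Assumption 1 alone. If $\beta<d/2$, then $\liminf_n\Delta_n(\mathcal F^0_{d,\beta})\ge1/2$.

**The Single-Index Threshold.** One might expect the univariate threshold $1/2$ when $p=1$. The following count explains the larger value. The link can contain a wave of amplitude $n^{-1/2}$ and frequency about $\omega=n^{1/(2\beta)}$. The data determine the direction only to accuracy $n^{-1/2}$. For $\beta<1$ this leaves about $\omega(\omega/\sqrt n)^{d-1}$ nearly orthogonal candidate waves. Their number exceeds $n$ exactly when $\beta<d/(d+1)$.

#### 2.2.2 Growing Dimension

**Theorem 2.4.** Let $\beta>\max(1,p/2)$, let $d=d_n>p$, and put

$$
d_*(n)=n^{1-1/\min(\beta,2)}.
$$

1. If $d=o(d_*)$, then $\Delta_n(\mathcal F_{d,\beta})\to0$.
2. If $\beta\ge2$, then $d=o(d_*)=o(\sqrt n)$ is also necessary.
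3. If $\beta<2$ and $d/(d_*\log n)\to\infty$, then $\liminf_n\Delta_n(\mathcal F_{d,\beta})\ge1/2$.

The positive statements of this section are proved in Appendix B and the negative ones in Appendix C.

**Two Obstructions.** For smooth links, equivalence ends at $d\asymp\sqrt n$. From that order on, a sample reveals directions in which it happens to be more accurate, and a decision rule can use them. For rougher links, hidden waves end the equivalence earlier. Both obstructions appear while the index space can still be estimated consistently.

**Proof Idea.** We learn the index space from part of the data. For $\beta>1$, the target is then nearly linear in the remaining $d-p$ coordinates. These coordinates are Gaussian, so we can treat them as responses and treat the label as part of the design. The problem becomes two regressions on $\mathbb R^p$, which we convert one scale at a time. For $\beta\le1$ we use features that are fine along the learned direction and coarse across it. The lower bounds exhibit decision problems in which samples outperform the sequence model.

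**Comparison with the Literature.** Converting a regression scale by scale goes back to Brown, Cai, Low and Zhang (2002) and Reiß (2008), who use fixed bases. Lemma A.2 is a variant that needs no lower bound on an empirical Gram matrix, which makes it convenient for learned features. The two-stage use of a preliminary estimate is the localization method of Nussbaum (1996). Exchanging inputs and responses is the viewpoint of inverse regression (Li, 1991). Jirak, Meister and Rohde (2026) allow growing dimension, but their components depend on known coordinates. Montanari and Zhou (2026) relate a single-index loss landscape to tensor PCA in a double limit, which is a different notion from equivalence of experiments.

## 3 Connecting Statistical Equivalence to Computation

In tensor PCA one observes $\lambda w^{\otimes k}$ plus independent standard Gaussian entries, with $w$ uniform on the unit sphere (Montanari and Richard, 2014). The *tensor PCA conjecture* says that no polynomial-time algorithm estimates $\pm w$ consistently when $\lambda\le d^{k/4-\epsilon}$ for a fixed $\epsilon>0$; see Hopkins, Shi and Steurer (2015). We allow real arithmetic, Gaussian sampling and queries to individual Hermite coefficients.

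**Corollary 3.1.** Let $k\ge5$ and $n=\lfloor d^\alpha\rfloor$ with $2<\alpha<k/2$. On the class $\{H_k(\langle w,\cdot\rangle):|w|=1\}$ we have $\Delta_n\to0$. Under the tensor PCA conjecture, no polynomial-time conversion from $\mathsf S_n$ to $\mathsf R_n$ has uniformly vanishing error.

*Proof.* Equivalence follows from Theorem 2.4 with $p=1$, $q=k$ and $\beta=2$.

Given samples, put $\widehat M=n^{-1}\sum_iY_i^2(X_iX_i^\top-I)$. Since $\mathbb E[Z^2H_k(Z)^2]=2k+1$, we have $\mathbb E\widehat M=2k\,ww^\top$. Also $\mathbb E\|\widehat M-\mathbb E\widehat M\|_F^2\lesssim d^2/n\to0$. The leading eigenvector therefore estimates $\pm w$ consistently.

In the sequence model, only coefficients of degree $k$ depend on $w$. For a multi-index $\mathbf m$ of that degree, the mean is $\binom{k}{\mathbf m}^{1/2}w^{\mathbf m}$. These coefficients can be simulated from tensor PCA with $\lambda=\sqrt n$: sum the entries of type $\mathbf m$ and divide by $\lambda\binom{k}{\mathbf m}^{1/2}$. An efficient conversion would thus solve tensor PCA at $\lambda\le d^{\alpha/2}$, and $\alpha/2<k/4$. ∎

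The benefit of transforming the labels is known (Chen and Meka, 2020; Damian, Pillaud-Vivien, Lee and Bruna, 2024). The corollary shows that this benefit persists when the two experiments are asymptotically equivalent. In particular, Le Cam equivalence alone does not transfer lower bounds on training time.

## 4 Conclusion

Learned features extend Le Cam equivalence to index models at smoothness far below $d/2$, and to dimensions that grow polynomially with $n$. The lower bounds match in their exponents and show that the ability to learn the directions is essential.

**Future Directions.** We have not decided the boundary case $\beta=\beta_*$ or closed the logarithmic window in Theorem 2.4 for $\beta<2$. Links with nonparametric tails and non-Gaussian inputs are also outside Theorems 2.2 and 2.4.

## Appendix A. Proof for General Function Classes

In both experiments of size $m$, the Kullback–Leibler divergence between targets $f$ and $\tilde f$ is $m\|f-\tilde f\|^2/2$. By Pinsker's inequality, replacing $f$ by $\tilde f$ changes the error of any kernel pair by at most

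$$
\sqrt m\,\|f-\tilde f\|. \tag{1}
$$

Adding or subtracting a known function is an exact operation in both experiments.

### A.1 Using Learned Features

**Lemma A.1.** Suppose that each value of a statistic $\Phi$ determines, measurably, kernel pairs between $\mathsf R_m$ and $\mathsf S_m$ for $m\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. Let their errors be at most $e(\Phi,f)$. If $\Phi^{\mathsf R},\Phi^{\mathsf S}$ are computed from the experiments of size $\lfloor n/2\rfloor$, then

$$
\Delta_n(\mathcal F)\le\sup_{f\in\mathcal F}\big\{\mathbb E_fe(\Phi^{\mathsf R},f)+\mathbb E_fe(\Phi^{\mathsf S},f)\big\}.
$$

*Proof.* Put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Consider the chain

$$
\mathsf R_{n_1}\otimes\mathsf R_{n_2}\ \longleftrightarrow\ \mathsf R_{n_1}\otimes\mathsf S_{n_2}\ \longleftrightarrow\ \mathsf S_{n_1}\otimes\mathsf S_{n_2}.
$$

In each step, and in either direction, one factor is unchanged. Compute the statistic from that factor, adding noise first if its size exceeds $n_1$, and use it to convert the other factor. The factors are independent, so the error of the step is at most the expected conditional error. By sufficiency, the last experiment is equivalent to $\mathsf S_n$. ∎

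### A.2 Conversion One Scale at a Time

We allow weights and vector-valued targets, for use in Appendix B.

**Lemma A.2.** Fix $V_1\subseteq\dots\subseteq V_J$. Let the design $(X_i,\eta_i)_{i\le m}$ be i.i.d., with

$$
X_i\sim\mu,\qquad\mathbb E[\eta_i^2\mid X_i]=1+b(X_i)^2,\qquad\mathbb E[\eta_i^4\mid X_i]\le\tau(X_i).
$$

Given the design, observe independent vectors with laws $N(\eta_ih(X_i),I)$. There is a kernel pair between these observations and independent sequence models of size $m$ for the components of $h$. It depends only on the design and the spaces. Its error, averaged over the design, is at most

$$
2\sqrt m\,\|(1+b^2)^{1/2}h_J\|+8\sum_{j=1}^J\ \sum_{l\in\{j-1,j\}}\Big(\|(\tau K_j)^{1/2}h_l\|+\sqrt m\,\|b^2h_l\|\Big). \tag{2}
$$

*Proof.* First let $h$ be scalar, and define $(Sv)_i=\eta_iv(X_i)/\sqrt m$. Put $V_0=\{0\}$ and $B_j=V_j\ominus V_{j-1}$. Let $S_j$ be the restriction of $S$ to $B_j$, and set

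$$
N_j(v)=S_j^*Sv-(\Pi_j-\Pi_{j-1})v\in B_j.
$$

In the Euclidean space $V_J\oplus\mathbb R^m$, define $y_j=(\Pi_jh,Sh_j)$. We construct orthogonal maps $O_j$, independent of $h$, such that

$$
|O_jy_{j-1}-y_j|\le8\big(\|N_j(h_{j-1})\|+\|N_j(h_j)\|\big). \tag{3}
$$

Let $G=S_j^*S_j$, and let $Q$ be its spectral projection for $[1/2,\infty)$. Then $U=S_jG^{-1/2}Q$ satisfies $U^*U=Q$, where the inverse is taken on the range of $Q$. On $B_j\oplus\mathbb R^m$, put

$$
O_j(v,y)=\big((I-Q)v+U^*y,\ Uv+(I-UU^*)y\big),
$$

and let $O_j$ be the identity on the other blocks. This map exchanges the ranges of $Q$ and $U$, so it is orthogonal.

Write $a=h_{j-1}-h_j\in B_j$. The two possibly nonzero components of $O_jy_{j-1}-y_j$ are

$$
Q(G^{1/2}-I)a-(I-Q)a+U^*Sh_j
\qquad\text{and}\qquad
S_j(I-Q)a-UU^*Sh_j.
$$

The spectral theorem gives

$$
\begin{gathered}
\|Q(G^{1/2}-I)a\|\le\|(G-I)a\|,\qquad \|U^*Sh_j\|\le\sqrt2\,\|S_j^*Sh_j\|,\\
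|S_j(I-Q)a|\le\|(I-Q)a\|\le2\|(G-I)a\|.
\end{gathered}
$$

Since $(G-I)a=N_j(h_{j-1})-N_j(h_j)$ and $S_j^*Sh_j=N_j(h_j)$, inequality (3) follows.

Append pure noise in $V_J$ to the observations, which gives $N(\sqrt m\,y_0,I)$. Apply $O_J\cdots O_1$, keep the $V_J$ component, and append pure noise in $V_J^\perp$. Every step has a reverse operation. Two Gaussians with identity covariance are at total variation distance at most the distance between their means. In either direction, the conditional error is therefore at most

$$
\sqrt m\Big(\sum_j|O_jy_{j-1}-y_j|+|Sh_J|+\|h_J\|\Big).
$$

For an orthonormal basis $(\varphi)$ of $B_j$, the coordinates of $N_j(v)$ are

$$
\frac1m\sum_i\eta_i^2\varphi(X_i)v(X_i)-\langle\varphi,v\rangle.
$$

Summing their variances and applying Bessel's inequality to their means gives

$$
\mathbb E\|N_j(v)\|^2\le m^{-1}\|(\tau K_j)^{1/2}v\|^2+\|b^2v\|^2.
$$

Also $\mathbb E|Sh_J|^2=\|(1+b^2)^{1/2}h_J\|^2$. This proves (2) for scalar $h$. For vector-valued $h$, apply the same maps to every component and use Minkowski's inequality. ∎

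**Proof of Theorem 2.1.** Subtract $f_0$ and apply Lemma A.2 with $\eta_i=1$, $b=0$ and $\tau=1$. The inputs have a known law, so they can be discarded in one direction and generated in the other. The kernels do not depend on $h$. By (1) and (2), their error is at most $1\wedge8\mathcal T_n(\Phi,f)$. Now apply Lemma A.1. ∎

## Appendix B. Proof of Equivalence for Index Models

All limits in this appendix are uniform over $\mathcal F_{d,\beta}$. We learn the directions from $\lfloor n/4\rfloor$ observations and the center from another $\lfloor n/4\rfloor$. The sequence model can be split in the same way by sufficiency.

### B.1 Learning the Directions

**Lemma B.1.** Let $\ell\to\infty$ with $d\ell=o(n)$, and put $r=\sqrt{d\ell/n}$. In either experiment there is an estimator $\widehat W\in\mathbb R^{d\times p}$ with orthonormal columns such that, with probability tending to one,

$$
\|(I-\widehat W\widehat W^\top)W\|_{\mathrm{op}}\lesssim r.
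$$

*Proof.* Let $T_kf$ be the symmetric $k$-linear form with $T_kf(v,\dots,v)=\langle f,H_k(\langle v,\cdot\rangle)\rangle$ for unit vectors $v$. For an index model,

$$
T_kf(v_1,\dots,v_k)=T_kg(W^\top v_1,\dots,W^\top v_k).
$$

If $T_kg(a,\cdot)=0$ for every $k\ge1$, then the Hermite expansion of $g$ does not involve the direction $a$. Assumption 2 excludes this. By the Arzelà–Ascoli theorem, the admissible links form a compact subset of $L^2(\gamma_p)$. Hence there are constants $k_0$ and $c_1>0$ such that

$$
\max_{1\le k\le k_0}\|T_kg(a,\cdot)\|_{\mathrm{op}}\ge c_1|a|\qquad\text{for all admissible }g\text{ and all }a. \tag{4}
$$

Polarization gives $\|T\|_{\mathrm{op}}\le e^k\sup_{|v|=1}|T(v,\dots,v)|$ for symmetric $k$-linear forms. So on a net of the sphere with sufficiently small constant mesh, the maximum of $|T(v,\dots,v)|$ controls $\|T\|_{\mathrm{op}}$ for all $k\le k_0$. The net can be chosen with $e^{O(d)}$ points.

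The variables $YH_k(\langle v,X\rangle)$ have bounded variance. By Fact D.1 and a union bound, we can estimate all the values $T_kf(v,\dots,v)$ on the net within $Cr$. The failure probability is at most $e^{O(d)-d\ell}$. In the sequence model, the same follows from Gaussian tails.

Choose the first $\hat f=\hat g(\widehat W^\top\cdot)$ in a countable dense subset of the class that matches these estimates within $2Cr$. On the successful event it exists, and $\|T_kf-T_k\hat f\|_{\mathrm{op}}\lesssim r$ for $k\le k_0$. If a unit vector $v$ is orthogonal to the columns of $\widehat W$, then $T_k\hat f(v,\cdot)=0$. Applying (4) to $a=W^\top v$ gives $|W^\top v|\lesssim r$. ∎

We work on this event. Let $z=\widehat W^\top x$, and let $x^\perp\in\mathbb R^{d-p}$ be orthonormal coordinates on the complement. Then

$$
W^\top x=Az+B^\top x^\perp,\qquad\|B\|_{\mathrm{op}}\lesssim r,\qquad AA^\top=I-B^\top B. \tag{5}
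$$

For large $n$ and $|t|\le1/2$, the function $z\mapsto u(Az+t)$ is supported in $[-2,2]^p$.

### B.2 Features on the Learned Space

Let $q'=\max(q,\lceil\beta\rceil)$. For a power of two $M$, divide $[-2,2]^p$ into $M^p$ equal cubes and regard its complement as one more cell. Let $\mathcal P_M\subset L^2(\gamma_p)$ consist of the functions that are polynomials of degree at most $q'$ on each cell. These spaces are nested and have two properties.

- **(P1)** The leverage of $\mathcal P_M$ is $\lesssim M^p(1+|z|)^{2q'}$. For every fixed $a$ and all $v\in\mathcal P_M$, we have $\|(1+|z|)^av\|\lesssim\|v\|$.
- **(P2)** Let $0<s\le\beta$. Suppose $v$ is a polynomial of degree at most $q'$ plus a function supported in $[-2,2]^p$ with $C^s$ norm $O(1)$. Then its projection error onto $\mathcal P_M$ is uniformly $O(M^{-s})$.

To verify them, note that the Gaussian density is bounded above and below on $[-2,2]^p$. After rescaling a cube, equivalence of norms on polynomials gives the leverage bound and shows that the projection is bounded in supremum norm. Taylor's theorem then gives (P2) on the cubes. On the outer cell the polynomial space is fixed, so (P1) follows from equivalence of norms, and the projection in (P2) is exact.

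Choose $M_1\asymp n^{1/(2\beta+p)}$ and $M_j=2^{j-1}M_1$. Put $\varsigma^2=M_1^p\log n/n$. Call a quantity *small* if it is $O(n^{-\epsilon})$ for some fixed $\epsilon>0$. Since $\beta>p/2$,

$$
M_1^{-2\beta}\lesssim\varsigma^2,\qquad\text{and}\qquad M_1^p/\sqrt n,\quad M_1^p\varsigma^2,\quad\sqrt n\,\varsigma^2\quad\text{are small}. \tag{6}
$$

In both cases below, $V_1$ has leverage $\lesssim M_1^p(1+|z|)^{2q'}$. Estimate the coefficients of $\Pi_1f$ by the empirical means of $Y\varphi(X)$, or by the sequence observations, and call the result $f_0\in V_1$. The sum of the variances is $\lesssim M_1^p/n$. By Markov's inequality, with probability tending to one,

$$
\|f_0-\Pi_1f\|\le\varsigma. \tag{7}
$$

We fix $(\widehat W,f_0)$ satisfying (5) and (7). By Lemma A.1, it remains to convert experiments of size $m\le n$ with error $o(1)$. We always have $J\lesssim\log n$, so a sum of $J$ uniformly small terms tends to zero.

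### B.3 Proof of Theorem 2.4(1)

Choose $\ell\to\infty$ so slowly that $d\ell=o(d_*)$. In particular,

$$
nr^2=d\ell=o(\sqrt n),\qquad nr^2\lesssim n^{1-1/\beta}. \tag{8}
$$

Take $V_j=\mathcal P_{M_j}$, as spaces of functions of $z$, with $M_J^p\asymp n$.

**Linearization.** Define

$$
F(z)=g(Az),\qquad\Gamma(z)=B\nabla g(Az),\qquad\tilde f(x)=F(z)+\langle\Gamma(z),x^\perp\rangle.
$$

Taylor's theorem and Gaussian moments give $\|f-\tilde f\|\lesssim r^{\beta\wedge2}$. Hence

$$
n\|f-\tilde f\|^2\lesssim(d\ell/d_*)^{\beta\wedge2}\to0,
$$

and by (1) we may replace $f$ by $\tilde f$. The map $(F,\Gamma)\mapsto\tilde f$ is a known linear isometry. The sequence model for $\tilde f$ is therefore equivalent to independent sequence models for $F$ and for the components of $\Gamma$.

Put $b=F-f_0$. Since $\Pi_1\tilde f=\Pi_1F$, properties (P1) and (P2), together with (6) and (7), give, for every fixed $a$,

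$$
\|(1+|z|)^ab\|\lesssim\varsigma,\qquad|b(z)|\lesssim(1+|z|)^{q'}. \tag{9}
$$

Applying (P2) to the $p$ components of $\nabla g(Az)$ gives

$$
|\Gamma(z)|\lesssim r(1+|z|)^q,\qquad|\Gamma(z)-\Pi_j\Gamma(z)|\lesssim rM_j^{-(\beta-1)}. \tag{10}
$$

**Exchanging inputs and responses.** Consider a substitute law for one observation:

$$
Z\sim\gamma_p,\qquad Y\mid Z\sim N(F(Z),1),\qquad X^\perp\mid Z,Y\sim N(\eta\,\Gamma(Z),I), \tag{11}
$$

where $\eta=Y-f_0(Z)$ is observable. The log-likelihood ratio of regression with target $\tilde f$ against (11) is

$$
-b\langle\Gamma,X^\perp\rangle-\tfrac12\langle\Gamma,X^\perp\rangle^2+\tfrac12\eta^2|\Gamma|^2.
$$

Under regression with target $\tilde f$, we have $\mathbb E[\eta^2\mid Z]=1+b^2+|\Gamma|^2$. The divergence for $m$ observations is thus

$$
\frac m2\,\mathbb E\big[|\Gamma|^4+b^2|\Gamma|^2\big]\lesssim nr^4+nr^2\varsigma^2.
$$

This tends to zero by (6) and (8), so we may work under (11).

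**Converting $\Gamma$.** Apply Lemma A.2 with design $(Z_i,\eta_i)$, observations $X_i^\perp$ and target $h=\Gamma$. Under (11), $\mathbb E[\eta^2\mid Z]=1+b^2$, and we can take $\tau=C(1+b^4)$. By (9) and (10), the squares of the terms in (2) are bounded as follows.

- The variance terms are $\lesssim r^2M_1^p$ for $j=1$ and $\lesssim r^2M_j^{p-2(\beta-1)}$ for $j\ge2$.
- The bias terms $m\|b^2h_l\|^2$ are $\lesssim nr^2\varsigma^2$.
- The term containing $\sqrt m\,(1+b^2)^{1/2}h_J$ is $\lesssim nr^2M_J^{-2(\beta-1)}$.

A power of $M_j$ is largest at an endpoint. Every term is therefore at most a constant times

$$
r^2M_1^p+nr^2\varsigma^2+nr^2\,n^{-2(\beta-1)/p}.
$$

The first two summands are small by (6) and (8). The third is $\lesssim n^{(\beta-1)(1/\beta-2/p)}$, which is small because $\beta>\max(1,p/2)$.

Thus, up to error $o(1)$ in both directions, the observations (11) become the pairs $(Z_i,Y_i)$ together with an independent sequence model for $\Gamma$.

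**Converting $F$.** The pairs $(Z_i,Y_i)$ form an ordinary regression on $\mathbb R^p$. Subtract $f_0$ and apply Lemma A.2 with unit weights and target $h=F-f_0$. There are no bias terms, and $h_j=F-\Pi_jF$ for $j\ge1$. The squared terms in (2) are at most constants times

$$
M_1^p\varsigma^2,\qquad M_j^{p-2\beta},\qquad nM_J^{-2\beta}.
$$

All are small. Composing the conversions, and composing their reverses in the opposite order, completes the proof. ∎

### B.4 Proof of the Positive Part of Theorem 2.2

If $\beta>1$, apply Theorem 2.4(1) with fixed $d$. The remaining case is $p=1$ and $d/(d+1)<\beta\le1$.

Take $\ell=R=\log n$ and let $\tilde f=f\,\mathbf 1\{x^\perp\in[-R,R]^{d-1}\}$. Gaussian tails give $\sqrt n\|f-\tilde f\|\to0$.

Let $M_j'$ be the least power of two that is at least $\max(1,rRM_j)$. Divide $[-R,R]^{d-1}$ into $(M_j')^{d-1}$ equal cubes, and let $\mathcal C_j$ be the span of their indicators. Set

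$$
V_j=\mathcal P_{M_j}\otimes\mathcal C_j,\qquad M_J\asymp n^{1/(2\beta)}\log n.
$$

These spaces are nested. For large $n$ we have $M_1'=1$, so the construction of $f_0$ in (7) applies. Put $h=\tilde f-f_0$.

Write $\Pi_j=\Pi^z\Pi^\perp$, where $\Pi^\perp$ averages within the cubes. For $j\ge1$,

$$
h_j=(I-\Pi^\perp)\tilde f+\Pi^\perp(I-\Pi^z)\tilde f.
$$

Within a cube, $B^\top x^\perp$ varies by $\lesssim rR/M_j'\le1/M_j$. Hölder continuity controls the first summand, and (P2) controls the second. Therefore

$$
|h_j|\lesssim(1+|z|)^qM_j^{-\beta}.
$$

The leverage of $V_j$ is the product of the leverages of its two factors, and the leverage of $\mathcal C_j$ has mean $(M_j')^{d-1}$. For $j\ge2$ we obtain

$$
\|K_j^{1/2}h_{j-1}\|^2+\|K_j^{1/2}h_j\|^2\lesssim M_j^{1-2\beta}(M_j')^{d-1}\lesssim M_1^{1-2\beta}+M_J^{d-2\beta}(rR)^{d-1}.
$$

The first summand is small. Up to logarithms, the second is $n^{d/(2\beta)-(d+1)/2}$, which is small because $\beta>d/(d+1)$. For $j=1$, the left side is $\lesssim M_1\varsigma^2$ by (P1) and (7). Finally, $n\|h_J\|^2\lesssim nM_J^{-2\beta}\to0$.

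Hence $\mathcal T_n\to0$ in probability, and Theorem 2.1 applies. ∎

## Appendix C. Proof of Non-equivalence

Choose $0\le D\le d-p$ with $D=o(n)$, and write $x'=(x_{p+1},\dots,x_{p+D})$. For $\delta\in\mathbb R^D$, define

$$
t_\delta(x)=(x_1+\langle\delta,x'\rangle,x_2,\dots,x_p),\qquad f_\delta(x)=x_1+\langle\delta,x'\rangle+\sum_{l=2}^pH_2(x_l).
$$

This is an index model with link $\rho z_1+\sum_{l\ge2}H_2(z_l)$, where $\rho^2=1+|\delta|^2$. For $|\delta|\le1$ it satisfies Assumption 1. The quantity in Assumption 2 equals $\rho^2a_1^2+1-a_1^4\ge1$.

We use the prior $\delta\sim N(0,I_D/n)$. It gives probability $o(1)$ to $|\delta|>1$. Conditioning on $|\delta|\le1$ therefore changes bounded expected rewards by $o(1)$.

### C.1 Hidden Waves

Fix a smooth, even, nonzero function $\chi:\mathbb R^p\to[0,1]$ supported in the unit ball. Fix a large constant $A$, and put $\omega=c_An^{1/(2\beta)}$. Independently draw $\delta$ as above, $\kappa$ uniformly from $[\omega,2\omega]^p$, and $s$ uniformly from $\{-1,1\}$. With $\theta=(\delta,\kappa)$, let

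$$
\psi_\theta(x)=\chi(t_\delta(x))\cos\langle\kappa,t_\delta(x)\rangle,\qquad f_{\theta,s}=f_\delta+sAn^{-1/2}\psi_\theta.
$$

For $|\delta|\le1$, the perturbation of the link has $C^\beta$ norm $\lesssim An^{-1/2}\omega^\beta$ and supremum norm $o(1)$. Thus $f_{\theta,s}\in\mathcal F_{d,\beta}$ when $c_A$ is small enough and $n$ is large. For such $\delta$ we also have $\|\psi_\theta\|^2\ge c_\chi>0$, by the Riemann–Lebesgue lemma.

**Lemma C.1.** Suppose that, for every fixed $A$,

$$
n(D+1)\log n\cdot\omega^{-p}\Big(1+\frac{\omega^2}{8n}\Big)^{-D/2}\longrightarrow0. \tag{12}
$$

Then $\liminf_n\Delta_n(\mathcal F_{d,\beta})\ge1/2$.

*Proof.* **The decision problem.** For a data array $\mathbf d=(x_i,y_i)_{i\le n}$, define

$$
T_\theta(\mathbf d)=n^{-1/2}\sum_i\big(y_i-f_\delta(x_i)\big)\psi_\theta(x_i).
$$

This uses only the first $p+D$ input coordinates. Let $\mathcal A$ consist of the functions $\theta\mapsto\operatorname{sign}T_\theta(\mathbf d)$ for arrays with entries in $n^{-C_1}\mathbb Z\cap[-n,n]$. Then

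$$
\log|\mathcal A|\lesssim n(D+1)\log n.
$$

An action is an element $a\in\mathcal A$, and its reward is $s\,a(\theta)\in[-1,1]$.

**Reward from samples.** Given $(\theta,s)$, the statistic $T_\theta$ has mean $sA\|\psi_\theta\|^2$ and variance at most $1+A^2/n$. With probability tending to one, all entries used lie in $[-n,n]$. On this box, and for $|\delta|\le1$, the Lipschitz constant of $T_\theta$ is at most a fixed power of $n$. For large $C_1$, rounding the data thus changes $T_\theta$ by less than one. By Chebyshev's inequality, the action given by the rounded data has expected reward at least $1-CA^{-2}-o(1)$.

**Reward from the sequence model.** Let $\mathbb P^0$ be the law in which $\theta$ has its prior and the target is $f_\delta$. Write $\xi=\sqrt n(\zeta-f_\delta)$, and let $\xi(v)$ be its Gaussian linear functional at $v$. Under $\mathbb P^0$, the likelihood ratio for $f_{\theta,s}$ is

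$$
\exp\big(sA\xi(\psi_\theta)-A^2\|\psi_\theta\|^2/2\big).
$$

Averaging over $s$, a rule $\hat a$ has expected reward

$$
\mathbb E^0\big[\hat a(\theta)\,e^{-A^2\|\psi_\theta\|^2/2}\sinh(A\xi(\psi_\theta))\big]. \tag{13}
$$

Each $\psi_\theta$ is even in $x$, while $\delta$ affects only the odd part of $f_\delta$. Under $\mathbb P^0$, the even part of $\xi$ is therefore observable and independent of $(\theta,\zeta_{\mathrm{odd}})$. The posterior $\pi$ of $\theta$ depends only on $\zeta_{\mathrm{odd}}$. Under $\pi$, the frequency $\kappa$ is still uniform, and $\delta$ is an independent Gaussian with covariance $I_D/(2n)$.

Clip $\xi(\psi_\theta)$ to $[-R,R]$ in (13). Since $\|\psi_\theta\|\le1$, this changes (13) by a quantity that tends to zero as $R\to\infty$, uniformly in $n$ and in the rule. The clipped reward is at most $\mathbb E^0\max_{a\in\mathcal A}\Psi_a$, where

$$
\Psi_a(\xi)=\int a(\theta)\,e^{-A^2\|\psi_\theta\|^2/2}\sinh\big(A\operatorname{clip}_R\xi(\psi_\theta)\big)\,\pi(d\theta).
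$$

Given $\zeta_{\mathrm{odd}}$, each $\Psi_a$ is odd in $\xi$ and has mean zero. Its Lipschitz constant is at most $A\cosh(AR)\sqrt\Lambda$, where

$$
\Lambda=\sup_{\|v\|=1}\int\langle v,\psi_\theta\rangle^2\,\pi(d\theta).
$$

By Fact D.2, the conditional expectation of the maximum is at most $C_{A,R}\sqrt{\Lambda\log(2|\mathcal A|)}$.

**The bound on $\Lambda$.** The number $\Lambda$ is the operator norm of the kernel $\langle\psi_\theta,\psi_{\theta'}\rangle$ on $L^2(\pi)$. Schur's test gives

$$
\Lambda\le\sup_\theta\int|\langle\psi_\theta,\psi_{\theta'}\rangle|\,\pi(d\theta').
$$

By Fourier inversion, for an even Schwartz function $\widehat\chi$,

$$
\psi_\theta(x)=\int\widehat\chi(\nu)\cos\langle U_{\theta,\nu},x\rangle\,d\nu,\qquad U_{\theta,\nu}=\big(\kappa+\nu,\ (\kappa_1+\nu_1)\delta,\ 0\big).
$$

Moreover,

$$
\mathbb E\cos\langle U,X\rangle\cos\langle U',X\rangle=\tfrac12\big(e^{-|U-U'|^2/2}+e^{-|U+U'|^2/2}\big).
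$$

If $|\nu|\le\omega/2$, then $\kappa_1'+\nu_1\ge\omega/2$. Integrating first over the Gaussian $\delta'$ and then over $\kappa'$ gives, for every vector $U$,

$$
\int e^{-|U-U_{\theta',\nu}|^2/2}\,\pi(d\theta')\le\Big(\frac{\sqrt{2\pi}}\omega\Big)^p\Big(1+\frac{\omega^2}{8n}\Big)^{-D/2}. \tag{14}
$$

The integral of $|\widehat\chi|$ over $|\nu|>\omega/2$ decays faster than any power of $n$. Hence (12) implies $\Lambda\log(2|\mathcal A|)\to0$, uniformly in $\zeta_{\mathrm{odd}}$.

Letting $n\to\infty$ and then $R\to\infty$, the optimal reward in the sequence model tends to zero. The rewards range over an interval of length two, so $\liminf_n\Delta_n\ge(1-CA^{-2})/2$. Finally let $A\to\infty$. ∎

**Proof of the negative part of Theorem 2.2.** If $\beta<p/2$, take $D=0$. The left side of (12) is $O(n^{1-p/(2\beta)}\log n)$. If $p=1$ and $\beta<d/(d+1)$, take $D=d-1$. It is then $O(n^{(d+1)/2-d/(2\beta)}\log n)$. Both bounds tend to zero. ∎

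**Proof of Theorem 2.4(3).** Choose $D\le d-p$ with $D=o(n)$ and $D/(d_*\log n)\to\infty$. We have $\omega^2/n\asymp1/d_*\to0$. Therefore $(1+\omega^2/(8n))^{-D/2}$ decays faster than any power of $n$, and (12) holds. ∎

**Proof of Proposition 2.3.** Repeat the proof of Lemma C.1 with $f_\delta$ replaced by zero, $D=d-p$, and $\delta$ uniform on the unit ball. The targets satisfy Assumption 1. Under $\mathbb P^0$ the posterior equals the prior. Since $\delta$ has a bounded density, the right side of (14) can be replaced by $C\omega^{-d}$. The condition needed is now $n\log n\cdot\omega^{-d}\to0$, which holds for $\beta<d/2$. ∎

### C.2 Proof of Theorem 2.4(2)

Suppose $d\ne o(\sqrt n)$. Along a subsequence, choose even $D\le d-p$ with $D/\sqrt n\to c>0$. Use the targets $f_\delta$, and put $\vartheta=\sqrt n\,\delta\sim N(0,I_D)$.

An action consists of a vector $v$ and an orthogonal projection $Q$ of rank $D/2$. Its reward is

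$$
\mathbf 1\{|Q(\vartheta-v)|^2\le D/4\}.
$$

In the sequence model, the posterior of $\vartheta$ is Gaussian with covariance $I/2$. By Fact D.3, the optimal reward is $\mathbb P(\chi^2_{D/2}\le D/2)$, which tends to $1/2$.

In regression, let $\mathbf X$ be the $n\times D$ matrix with rows $X_i'$, and put $E=\mathbf X^\top\mathbf X/n-I$. The posterior is Gaussian with covariance $(2I+E)^{-1}$. With probability tending to one,

$$
\|E\|_{\mathrm{op}}\le4\sqrt{D/n},\qquad|\operatorname{tr}E|\le1,\qquad\operatorname{tr}E^2\ge\frac{D^2}{4n}. \tag{15}
$$

The first bound follows from Fact D.4. The second follows from $\operatorname{Var}(\operatorname{tr}E)=2D/n$. For the third, split $\mathbf X=(\mathbf X_1,\mathbf X_2)$ into two equal groups of columns. Given $\mathbf X_1$, projecting $\mathbf X_2$ onto its column space gives a $\chi^2_{D^2/4}$ squared Frobenius norm. Hence

$$
\operatorname{tr}E^2\ge\frac2{n^2}\|\mathbf X_1^\top\mathbf X_2\|_F^2\ge\frac{2s_{\min}(\mathbf X_1)^2}{n^2}\,\chi^2_{D^2/4}=(1+o_{\mathbb P}(1))\frac{D^2}{2n}.
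$$

Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $E$. On the event (15),

$$
\sum_j|\lambda_j|\ge\frac{\operatorname{tr}E^2}{\|E\|_{\mathrm{op}}}\ge\frac{D^{3/2}}{16\sqrt n}.
$$

Put $\Sigma=\sum_j|\lambda_j-\lambda_{D/2}|$. This is the sum of the upper half of the eigenvalues minus the sum of the lower half. Since $D|\lambda_{D/2}|\le\Sigma+1$, we have $\sum_j|\lambda_j|\le2\Sigma+1$. For large $n$ it follows that

$$
\sum_{j\le D/2}\lambda_j=\frac{\operatorname{tr}E+\Sigma}2\ge\frac{c\sqrt D}{65}.
$$

Choose $v$ to be the posterior mean, and let $Q$ project onto the top $D/2$ eigenvectors. Given the data, $|Q(\vartheta-v)|^2$ is a sum of independent $\chi_1^2$ variables with weights $(2+\lambda_j)^{-1}=1/2+o(1)$. Its variance is $(1+o(1))D/4$. Since $\sum_j\lambda_j^2=O(1)$, its mean is at most

$$
\frac D4-\frac{c\sqrt D}{260}+O(1).
$$

By Lyapunov's central limit theorem, the expected reward is at least $\mathbb P(N(0,1)\le c/130)-o(1)$. This exceeds $1/2$ by a constant, so $\Delta_n\not\to0$. ∎

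## Appendix D. Auxiliary Results

**Fact D.1** (median of means; Lugosi and Mendelson, 2019). Given $m$ i.i.d. variables of variance at most $\sigma^2$ and $1\le t\le cm$, there is an estimator of their mean with error at most $C\sigma\sqrt{t/m}$, with probability at least $1-e^{-t}$. The constants are absolute.

**Fact D.2** (Gaussian concentration; Bogachev, 1998, Section 4.5). Let $\xi$ be a sequence of independent standard Gaussians. If $\Psi$ is measurable and $|\Psi(\xi+v)-\Psi(\xi)|\le\sigma\|v\|_{\ell^2}$ for all $v\in\ell^2$, then $\mathbb P(|\Psi-\mathbb E\Psi|>t)\le2e^{-t^2/(2\sigma^2)}$. Consequently, the expected maximum of $N$ such centered functionals is at most $C\sigma\sqrt{\log(2N)}$.

**Fact D.3** (Anderson, 1955). If $Z$ is a centered Gaussian vector and $K$ is a symmetric convex set, then $\mathbb P(Z+v\in K)\le\mathbb P(Z\in K)$ for every $v$.

**Fact D.4** (Davidson and Szarek, 2001). For $D\le n$, all singular values of an $n\times D$ standard Gaussian matrix lie within $\sqrt D+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.
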